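# A short proof of the stability theorem for reconstructed dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system that is rebuilt from observations lives in a larger space than the original, and it may be less stable there. Berry and Das bounded this loss of stability by following pseudo-trajectories through a neighborhood retraction. We prove their theorem by choosing a different feedback function, for which one step of the linearized dynamics can be bounded directly in a weighted norm. The proof needs no retraction, pseudo-trajectories or stable manifolds, and it gives a strictly smaller bound. We also give brief treatments of their two results on forecasting, one of which needs a correction.

## 1 Introduction

Delay coordinates and reservoir computers both replace an unknown dynamical system by a map on a Euclidean space that contains a copy of it. The extra directions carry *spurious* Lyapunov exponents [14], which can exceed all of the true ones [6]. Controlling them remains a concern in the design of reservoirs [11].

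Berry and Das [2] placed both techniques in one framework, which they revisit in [3]. Their stability theorem [2, Thm 3] bounds the amount by which the top exponent must increase under reconstruction. Our main purpose is to give a short proof of that theorem. We first recall the setting.

**The framework.** The system to be learned is described as follows.

**Assumption 1.** The map $f$ is a $C^1$ self-map of a $C^1$ manifold $\tilde\Omega$ of dimension $m\ge1$. It preserves an ergodic probability measure $\mu$, whose support $\Omega$ is compact.

We fix a continuous Riemannian metric on $\tilde\Omega$ and use Euclidean norms elsewhere. The system is seen through a measurement $\phi$ and stored through an embedding $\Phi$.

**Assumption 2.** The maps $\phi$ and $\Phi$ are $C^1$ near $\Omega$, with values in $\mathbb R^d$ and $\mathbb R^L$ respectively, and $h:=(\phi,\Phi)$.

1. The restriction $\Phi|_\Omega$ is injective, and so is $D\Phi(\omega)$ for each $\omega\in\Omega$.
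2. Some $C^1$ map $g:\mathbb R^d\times\mathbb R^L\to\mathbb R^L$ satisfies $\Phi\circ f=g\circ h$ on $\Omega$.

This spells out the smoothness that [2] uses implicitly. That paper also gives $\Omega$ an $m$-dimensional tangent space, along which it differentiates maps and identities given only on $\Omega$. We keep this convention, and state it explicitly:

**(T)** Two $C^1$ maps that agree on $\Omega$ have the same derivative at each point of $\Omega$.

Convention (T) holds when $\Omega=\tilde\Omega$, and also for fractal sets such as products of $m$ Cantor sets in $\mathbb R^m$. It forces $\Omega$ to be infinite. Example 1 shows that the theorem of [2] fails if the convention is simply dropped.

**Feedback function.** A feedback function predicts the next measurement from the embedded state. The exact ones form the set
$$\mathfrak S:=\{w\in C^1(\mathbb R^L;\mathbb R^d)\;:\;w\circ\Phi=\phi\circ f\text{ on }\Omega\},$$
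which carries the $C^1$ topology.

**The reconstructed system.** Any $C^1$ map $w:\mathbb R^L\to\mathbb R^d$ defines a system on $\mathbb R^d\times\mathbb R^L$,
$$\mathcal T_w(u,y):=\big(w(y),\,g(u,y)\big).$$
If $w\in\mathfrak S$, then $\mathcal T_w\circ h=h\circ f$ on $\Omega$.

**Outline.** Section 2 states the stability theorem, and Section 3 the results on forecasts. Section 4 gives examples, and Section 5 recalls the basic facts on cocycles. The stability theorem is proved in Section 6, which does not depend on Sections 3 and 4. The results on forecasts are proved in Sections 7 and 8.

## 2 Stability of reconstructed system

The Jacobian of $\mathcal T_w$ at $h(\omega)$ is
$$M(\omega)=\begin{bmatrix}0&Dw(\Phi(\omega))\\ G_1(\omega)&G_2(\omega)\end{bmatrix},\qquad G_i:=(\partial_i g)\circ h. \tag{1}$$
The Lyapunov exponents of $\mathcal T_w$ are those of the cocycle that $M$ generates over $(f,\mu)$. We write $\lambda_1(w)$ for the largest of them, and $\lambda_1(f,\mu)$ for the largest exponent of $f$.

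**Stability gap.** Members of $\mathfrak S$ are prescribed only on $\Phi(\Omega)$, so $\lambda_1(w)$ depends on the extension. The loss of stability that no extension can avoid is
$$\operatorname{gap}:=\inf_{w\in\mathfrak S}\lambda_1(w)-\lambda_1(f,\mu).$$
It is estimated in [2] under two more assumptions.

**Assumption 3.** $\|G_1(\omega)\|\le1$ and $\|G_2(\omega)\|\le 1$ for all $\omega\in\Omega$.

**Assumption 4.** Some open neighborhood of $\Phi(\Omega)$ admits a continuous retraction $\operatorname{ret}$ onto $\Phi(\Omega)$.

The estimate involves the quantities
$$\kappa:=\sup_{y\in\Phi(\Omega)}\limsup_{y'\to y}\frac{|\operatorname{ret}(y')-y|}{|y'-y|},\qquad C(\omega):=\max_{v\ne0}\frac{|D\phi(\omega)v|}{|D\Phi(\omega)v|}.$$
The function $C$ is continuous on $\Omega$.

**Theorem 1 (Stability of reconstruction).** *Under Assumptions 1 and 2, with convention (T), the following hold.*

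*(i) For each $w\in\mathfrak S$, the $m$ Lyapunov exponents of $f$ occur, with multiplicity, among the $d+L$ exponents of $\mathcal T_w$.*

*(ii) The function $w\mapsto\lambda_1(w)$ is upper semicontinuous on $\mathfrak S$.*

*(iii) If Assumption 3 holds, then*
$$0\le\operatorname{gap}\le\inf_{w\in\mathfrak S}\lambda_1(w)\le\int\ln(1+C)\,d\mu. \tag{2}$$
*If Assumption 4 holds as well, then*
$$\operatorname{gap}<\int\ln\big[1+(1+C)\kappa\big]\,d\mu. \tag{3}$$

The theorem of Berry and Das consists of Claims (i) and (ii) and the non-strict form of (3). Claim (i) goes back to Dechert and Gençay [5], and Claim (ii) is a standard property of cocycles (see for example [4]). We include the usual proofs of both. Our contribution is (2) and its proof.

**Remark 1 (Comparison with the earlier proof).** The only earlier argument for (3) that we know of is the one in [2]. It uses the feedback function $\phi\circ f\circ\Phi^{-1}\circ\operatorname{ret}$ and compares each perturbed orbit with a pseudo-trajectory on $h(\Omega)$. It then bounds the drift of pseudo-trajectories by appeal to the stable manifold theorem. Our feedback function is
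$$w(y)=p\big(g(p(y),y)\big),$$
where $p$ reads off the *present* measurement from the embedded state. This formula does not contain $f$, so there is no need to compare orbits of $\mathcal T_w$ with orbits of $f$. The function is also $C^1$, which the earlier choice need not be when the retraction is only continuous.

**Remark 2 (Borrowed ingredients).** The readout $p$ and the closed-loop map $y\mapsto g(p(y),y)$ are standard in reservoir computing; see [10] and [8, Prop. 2.1]. Norms that depend on the base point are a classical device in smooth ergodic theory. Lemma 5 below is known, and is credited where it is stated.

**Remark 3 (Role of the convention).** Convention (T) is needed for Claim (i) and for its consequence $\operatorname{gap}\ge0$. All the upper bounds in Claim (iii) hold as soon as $\Omega$ is infinite.

## 3 Forecasts with reconstructed system

Two further theorems of [2] concern forecast errors. They are independent of Theorem 1, and we treat them for completeness.

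**Direct forecasts.** Let $U\psi=\psi\circ f$ be the Koopman operator on $L^2(\mu)$, applied componentwise to vectors. Write $\phi=\phi_{\rm d}+\phi_{\rm c}$, where $\phi_{\rm d}$ is the projection of $\phi$ onto the closed span of the eigenfunctions of $U$. Let $\pi$ be the orthogonal projection onto a finite-dimensional hypothesis space $\mathcal W$ that contains the constants. The direct forecast at time $n$ is $\pi U^n\phi$. Set
$$E(n):=\|(I-\pi)U^n\phi\|_{L^2},\qquad \beta(\mathcal W):=\sup_{n}\|(I-\pi)U^n\phi_{\rm d}\|_{L^2}.$$

**Theorem 2 (Error from direct forecast; cf. [2, Thm 7]).** *Along any increasing sequence of hypothesis spaces with dense union, $\beta(\mathcal W)\to0$. There is a set $\mathbb N'\subseteq\mathbb N$ of density one for which the following hold for every $\mathcal W$.*

*(i) $\limsup_{n\in\mathbb N'}\big|E(n)-\|\phi_{\rm c}\|_{L^2}\big|\le\beta(\mathcal W)$.*

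*(ii) If $f$ is weakly mixing, then $E(n)\to\|\phi-\mu(\phi)\|_{L^2}$ along $\mathbb N'$.*

*(iii) Under strong mixing one may take $\mathbb N'=\mathbb N$.*

*(iv) If the spectrum is purely discrete, then $E(n)\le\beta(\mathcal W)$ for all $n$.*

**Iterative forecasts.** Let $\hat w$ be a $C^1$ feedback function, not necessarily exact, and let $\hat M$ be its matrix (1). Write $\omega_n=f^n\omega$, and define the residual, its size, and the state error by
$$R:=(\phi\circ f-\hat w\circ\Phi,\;0),\qquad \delta:=\max_\Omega|R|,\qquad \xi_n:=h(\omega_n)-\mathcal T_{\hat w}^n(h(\omega)).$$
The first $d$ coordinates of $\xi_n$ are the forecast error. The linearized error is given by
$$\zeta_0=0,\qquad \zeta_{n+1}=\hat M(\omega_n)\zeta_n+R(\omega_n).$$

**Theorem 3 (Error from iterative forecast).** *Fix a $C^1$ feedback function $w$ and $\epsilon>0$, and put $\Lambda:=\max\{\lambda_1(w),0\}+\epsilon$.*

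*(i) If $D\mathcal T_{\hat w}$ is bounded and Lipschitz, then $\xi_n=\zeta_n+O(\delta^2)$. The constant depends only on $n$ and on these two bounds.*

*(ii) There are $\eta>0$ and an a.e. finite function $K$ such that every $\hat w$ with $\sup\|D\hat w-Dw\|\le\eta$ satisfies, for all $n$,*
$$|\zeta_n|\le K(\omega)\,\delta\,e^{n\Lambda},\qquad \min\{1,|\xi_n|\}\le K(\omega)\,\delta\,e^{n\Lambda}.$$

*(iii) If $\Gamma(\omega):=\sup_{k\ge0}e^{-k\Lambda}\|\hat M(\omega_{k-1})\cdots\hat M(\omega_0)\|$ is square integrable, then*
$$\|\zeta_n\|_{L^2}\le\delta\,\|\Gamma\|_{L^2}\,e^{n\Lambda}/(e^\Lambda-1).$$

**Remark 4 (A corrected statement).** Theorem 3 is a substitute for [2, Thm 8], which is false as printed. That statement bounds the untruncated error at the rate $\lambda_1(\hat w)+\epsilon$, and Example 3 shows that both the positive part and the truncation are needed. Our version differs in three further ways:

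- The residual is measured in the uniform norm rather than in $L^2$.
- Claim (i) estimates a difference rather than a ratio.
- Claim (iii) concerns the linearized error, and the condition on $\Gamma$ takes the place of $L^2$ Pesin sets.

Related finite-horizon bounds are derived from Oseledets' theorem in [8].

## 4 Examples and discussions

**Example 1 (Convention (T) cannot be dropped).** On $\tilde\Omega=\mathbb R$ take $f(x)=x/10$ and $\Omega=\{0\}$, with $\phi=0$, $\Phi(x)=x$ and $g(u,y)=y$. Assumptions 1–4 hold, with $\kappa=0$. Every $\mathcal T_w$ has exponents $0$ and $-\infty$, whereas $\lambda_1(f,\mu)=-\ln10$. So Claim (i) fails, and the gap $\ln 10$ exceeds the right side of (3), which is $0$.

**Example 2 (The last inequality in (2) is sharp).** Let $f\in C^1(\mathbb R)$ equal $3x$ on $[0,\frac13]$ and $3x-2$ on $[\frac23,1]$, and let $\mu$ be the Cantor measure. Take $\Phi(x)=x$, $\phi(x)=f(x)-x$ and $g(u,y)=u+y$. Then $C\equiv2$ and $\lambda_1(f,\mu)=\ln3$. By (2), $\inf_{\mathfrak S}\lambda_1=\ln 3$, and the gap is zero. The Cantor set is not a neighborhood retract, so the bound of [2] does not apply here.

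**Example 3 (Iterative forecasts).** Let $f(z)=\alpha z$ be an irrational rotation of the unit circle in $\mathbb C$. Take $\Phi(z)=z$, $\phi(z)=\alpha z$ and $g(u,y)=u$. If $\mathcal W$ consists of the constants, the least-squares fit is $\hat w\circ\Phi=0$.

Both $\hat w=0$ and $\hat w(y)=2(|y|^2-1)^2$ realize this fit, and for both $\hat M$ is a constant nilpotent matrix. For the first, the forecast error equals $1$ at every time $n\ge1$, so no negative rate is valid. For the second, the forecasts satisfy $u_{n+2}=\hat w(u_n)$. Their values $0,2,18,\dots$ at odd times grow faster than any exponential.

## 5 Review of matrix cocycles

We use Kingman's subadditive ergodic theorem [9] in the following form. Let each $N_n:\Omega\to[0,\infty)$ be bounded and measurable, with $N_{n+k}\le (N_n\circ f^k)\,N_k$. Then
$$\lim_{n\to\infty}\frac1n\ln N_n(\omega)=\inf_{k\ge1}\frac1k\int\ln N_k\,d\mu\qquad\text{for a.e. }\omega. \tag{4}$$

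A continuous matrix function $A$ on $\Omega$ generates the cocycle $A_n(\omega):=A(f^{n-1}\omega)\cdots A(\omega)$. Its top Lyapunov exponent is the number (4) for $N_n=\|A_n\|$, and it may be $-\infty$.

To describe the other exponents, put $\chi(v):=\limsup_n\frac1n\ln|A_n(\omega)v|$. The multiplicity of $t\in[-\infty,\infty)$ as an exponent is the dimension of the quotient space
$$\{v:\chi(v)\le t\}\,\big/\,\{v:\chi(v)<t\text{ or }v=0\} \tag{5}$$
at a typical point $\omega$. The same definitions apply to $Df$ on the tangent bundle. No invertibility is assumed.

## 6 Proof of Theorem 1

### 6.1 Proof of Claims (i), (ii)

By (T) we may differentiate $\mathcal T_w^n\circ h=h\circ f^n$ on $\Omega$, which gives
$$M_n(\omega)\,Dh(\omega)=Dh(f^n\omega)\,Df^n(\omega).$$
Since $Dh$ is injective and $\Omega$ is compact, the ratio $|Dh\,v|/|v|$ is bounded away from $0$ and $\infty$. Thus $v$ and $Dh(\omega)v$ have the same growth rate under their respective cocycles. For each $t$, the map $Dh(\omega)$ therefore induces an injection between the quotients (5). This proves Claim (i).

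By (4) and monotone convergence,
$$\lambda_1(w)=\inf_{k\ge1,\ \eta>0}\ \frac1k\int\ln\big(\eta+\|M_k\|\big)\,d\mu .$$
Each integral is continuous in $w$ for the $C^1$ topology. An infimum of continuous functions is upper semicontinuous, which proves Claim (ii).

### 6.2 Proof of Claim (iii)

We need two lemmas, both proved below.

**Lemma 4 (Readout).** *For each $\epsilon>0$ there is $p\in C^1(\mathbb R^L;\mathbb R^d)$ such that, for all $\omega\in\Omega$,*
$$p(\Phi(\omega))=\phi(\omega),\qquad\|Dp(\Phi(\omega))\|\le C(\omega)+\epsilon. \tag{6}$$

**Lemma 5.** *If $\Omega$ is infinite, then $\lambda_1(f,\mu)\ge0$.*

Lemma 5 is known; see Ruelle [12] for the $C^{1+\alpha}$ case and Araújo [1] for the $C^1$ case. Our proof produces an atom by contracting a ball, in the spirit of [13].

**The feedback function.** Fix $\epsilon>0$, take $p$ from Lemma 4, and put $c:=C+\epsilon$. Define
$$F(y):=g(p(y),y),\qquad w:=p\circ F.$$
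On $\Omega$ we have $F\circ\Phi=g\circ h=\Phi\circ f$. Hence $w\circ\Phi=\phi\circ f$, that is, $w\in\mathfrak S$. Assumption 3 and (6) give $\|DF(\Phi(\omega))\|\le1+c(\omega)$. By the chain rule,
$$\|Dw(\Phi(\omega))\|\le c(f\omega)\,\big(1+c(\omega)\big). \tag{7}$$

**The weighted norm.** For $(a,b)\in\mathbb R^d\times\mathbb R^L$ set
$$|(a,b)|_\omega:=\max\{|a|/c(\omega),\ |b|\}.$$
Suppose that $|(a,b)|_\omega\le1$, and let $(a',b')=M(\omega)(a,b)$. By (1), (7) and Assumption 3,
$$|a'|/c(f\omega)\le1+c(\omega),\qquad |b'|\le|a|+|b|\le 1+c(\omega).$$
So $M(\omega)$ has norm at most $1+c(\omega)$ as a map from $|\cdot|_\omega$ to $|\cdot|_{f\omega}$.

The function $c$ is continuous and positive on the compact set $\Omega$, so these norms are uniformly equivalent to the Euclidean one. Hence there is a constant $K_\epsilon$ with
$$\|M_n(\omega)\|\le K_\epsilon\prod_{j=0}^{n-1}\big(1+c(f^j\omega)\big).$$
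By (4) and the invariance of $\mu$, we get $\lambda_1(w)\le\frac1n\ln K_\epsilon+\int\ln(1+c)\,d\mu$ for every $n$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the last inequality in (2).

**Conclusion.** The first inequality in (2) follows from Claim (i), and the second from Lemma 5. Finally, the infinite compact set $\Phi(\Omega)$ has an accumulation point, and $\operatorname{ret}$ is the identity on $\Phi(\Omega)$. Hence $\kappa\ge1$. Therefore $1+C<1+(1+C)\kappa$, and (3) follows from (2). ∎

### 6.3 Proof of Lemma 4

Fix $\omega_0\in\Omega$, and let $P$ be the orthogonal projection of $\mathbb R^L$ onto $V:=\operatorname{ran}D\Phi(\omega_0)$. By the inverse function theorem, $P\circ\Phi$ maps a neighborhood of $\omega_0$ in $\tilde\Omega$ diffeomorphically onto an open subset of $V$. Call its inverse $\sigma$, and put $q:=\phi\circ\sigma\circ P$. Then $q\circ\Phi=\phi$ near $\omega_0$, and
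$$\|Dq(\Phi(\omega_0))\|=\|D\phi(\omega_0)\,D\Phi(\omega_0)^{-1}P\|=C(\omega_0).$$
The function $C$ is continuous, and $\Phi|_\Omega$ is a homeomorphism onto its image. So there is an open ball $B$ about $\Phi(\omega_0)$, contained in the domain of $q$, such that $q$ satisfies (6) at every $\omega\in\Omega$ with $\Phi(\omega)\in B$.

Cover $\Phi(\Omega)$ by finitely many such balls $B_i$, with maps $q_i$. Choose smooth functions $\theta_i\ge0$, compactly supported in $B_i$, with $\sum\theta_i=1$ near $\Phi(\Omega)$. Set $p:=\sum\theta_iq_i$.

At a point $y=\Phi(\omega)$, every $q_i$ with $y\in B_i$ takes the same value $\phi(\omega)$. Thus $p(y)=\phi(\omega)$, and at $y$
$$Dp=\sum\theta_i\,Dq_i+\phi(\omega)\sum D\theta_i=\sum\theta_i\,Dq_i .$$
This is a convex combination of matrices of norm at most $C(\omega)+\epsilon$. ∎

### 6.4 Proof of Lemma 5

Suppose that $\lambda_1(f,\mu)<0$. By (4) and monotone convergence, there are an iterate $S=f^k$ and $\eta>0$ such that $\psi:=\ln(\eta+\|DS\|)$ has negative integral. Compactness and the mean value inequality give $r>0$ such that
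$$\operatorname{dist}(Sx,Sy)\le e^{\psi(x)}\operatorname{dist}(x,y)\qquad\text{whenever }x\in\Omega,\ \operatorname{dist}(x,y)<r.$$

Write $\psi_n:=\sum_{j<n}\psi\circ S^j$. By Birkhoff's theorem, $\psi_n/n$ converges a.e. to a function with negative integral. So $\psi_n(x)\to-\infty$ for some $x\in\Omega$. Choose $\rho>0$ with $\rho e^{\psi_n(x)}\le r$ for all $n\ge0$. By induction on $n$,
$$S^n\big(B(x,\rho)\big)\subseteq B\big(S^nx,\ \rho e^{\psi_n(x)}\big).$$

By invariance, each ball on the right has measure at least $\mu(B(x,\rho))$, which is positive because $x$ lies in the support. The radii tend to zero, so any limit point of the sequence of centers is an atom of $\mu$. An atom is periodic by Poincaré recurrence, and its orbit has full measure by ergodicity. Hence $\Omega$ is finite. ∎

## 7 Proof of Theorem 2

We follow the spectral splitting used in [2], with a compactness argument in place of its expansion in eigenfunctions. Since $U$ is an isometry, the triangle inequality gives
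$$\big|E(n)-\|\phi_{\rm c}\|_{L^2}\big|\le\|\pi U^n\phi_{\rm c}\|_{L^2}+\beta(\mathcal W). \tag{8}$$
The Koopman–von Neumann theorem (see [7]) states that if $\psi$ is orthogonal to all eigenfunctions, then $U^n\psi\to0$ weakly along a set of density one. Apply it to the components of $\phi_{\rm c}$. As $\pi$ has finite rank, Claim (i) follows.

Under weak mixing $\phi_{\rm d}=\mu(\phi)$ is constant, so $\beta(\mathcal W)=0$. Under strong mixing the weak convergence holds along all of $\mathbb N$. With discrete spectrum $\phi_{\rm c}=0$. Together with (8), these facts give Claims (ii)–(iv).

Finally, the orbit $\{U^n\phi_{\rm d}\}$ is precompact. Indeed, it is uniformly approximated by orbits of finite sums of eigenfunctions, which are bounded and finite-dimensional. Strong convergence of projections is uniform on compact sets, so $\beta(\mathcal W)\to0$. ∎

## 8 Proof of Theorem 3

On $\Omega$ we have $h\circ f=\mathcal T_{\hat w}\circ h+R$. Hence $\xi_0=0$ and
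$$\xi_{n+1}=J_n\xi_n+R(\omega_n),\qquad J_n:=\int_0^1D\mathcal T_{\hat w}\big(h(\omega_n)-t\xi_n\big)\,dt. \tag{9}$$

**Claim (i).** Induction in (9) gives $\xi_n=O(\delta)$, so $J_n-\hat M(\omega_n)=O(\delta)$. Therefore $\xi_{n+1}-\zeta_{n+1}=\hat M(\omega_n)(\xi_n-\zeta_n)+O(\delta^2)$, and a second induction proves the claim.

**Claim (ii).** Let $M$ be the matrix (1) of $w$. The cocycle generated by $A:=\operatorname{diag}(M,1)$ has top exponent $\Lambda-\epsilon$. Put
$$N_n(\omega):=\max\big\{\|Z_{n-1}\cdots Z_0\|\;:\;\|Z_j-A(\omega_j)\|\le3\eta\text{ for }0\le j<n\big\}.$$
These functions are continuous and submultiplicative, and $N_n$ decreases to $\|A_n\|$ as $\eta\to0$. So we can choose $k$, and then $\eta$, with $\frac1k\int\ln N_k\,d\mu<\Lambda$. By (4), $N_n\le K_0e^{n\Lambda}$ for all $n$, where $K_0$ is a.e. finite.

Choose $r\in(0,1]$ so that $\|D\mathcal T_w(z')-D\mathcal T_w(z)\|\le\eta$ whenever $z\in h(\Omega)$ and $|z'-z|\le r$. We may assume $\delta>0$, since otherwise both errors vanish. Rewrite (9) as
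$$\begin{bmatrix}\xi_{j+1}\\ \delta/\eta\end{bmatrix}=\begin{bmatrix}J_j&\eta R(\omega_j)/\delta\\0&1\end{bmatrix}\begin{bmatrix}\xi_j\\ \delta/\eta\end{bmatrix}.$$
When $|\xi_j|\le r$, this matrix is within $3\eta$ of $A(\omega_j)$. Thus, if $|\xi_j|\le r$ for all $j<n$, then
$$|\xi_n|\le K_0(\omega)\,\delta\,e^{n\Lambda}/\eta. \tag{10}$$
Otherwise, applying (10) at the first time $j$ with $|\xi_j|>r$ shows that the right side of (10) at time $n$ exceeds $r$. In both cases $K:=K_0/(\eta r)$ has the required property. Replacing $J_j$ by $\hat M(\omega_j)$ gives (10) for $\zeta_n$, with no restriction on its size.

**Claim (iii).** We have $\zeta_n=\sum_{j=1}^n\hat M_{n-j}(\omega_j)R(\omega_{j-1})$. By invariance of $\mu$, the $j$-th term has $L^2$ norm at most $\delta\|\Gamma\|_{L^2}e^{(n-j)\Lambda}$. Summing over $j$ finishes the proof. ∎

## References

1. V. Araújo, *Sinks and sources for $C^1$ dynamics whose Lyapunov exponents have constant sign*, arXiv:1806.05245.
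2. T. Berry and S. Das, *Learning theory for dynamical systems*, SIAM J. Appl. Dyn. Syst. 22 (2023). Statements and theorem numbers refer to arXiv:2208.05349.
3. T. Berry and S. Das, *Limits of learning dynamical systems*, arXiv:2409.13493.
4. J. Bochi and M. Viana, *The Lyapunov exponents of generic volume-preserving and symplectic maps*, Ann. of Math. 161 (2005).
5. W. D. Dechert and R. Gençay, *The topological invariance of Lyapunov exponents in embedded dynamics*, Physica D 90 (1996).
6. W. D. Dechert and R. Gençay, *Is the largest Lyapunov exponent preserved in embedded dynamics?*, Phys. Lett. A 276 (2000).
7. T. Eisner, B. Farkas, M. Haase and R. Nagel, *Operator Theoretic Aspects of Ergodic Theory*, Springer, 2015.
8. L. Grigoryeva, J. Louw and J.-P. Ortega, *Forecasting causal dynamics with universal reservoirs*, arXiv:2405.02536.
9. J. F. C. Kingman, *Subadditive ergodic theory*, Ann. Probab. 1 (1973).
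10. Z. Lu, B. R. Hunt and E. Ott, *Attractor reconstruction by machine learning*, Chaos 28 (2018).
11. S. Oishi, H. Yamashita, H. Suzuki and S. Shirasaka, *Slow-spectrum preshaping for reservoir computing: Attractor reconstruction in attracting submanifolds under partial observation*, arXiv:2606.24303.
12. D. Ruelle, *Ergodic theory of differentiable dynamical systems*, Publ. Math. IHÉS 50 (1979).
13. D. Ruelle and A. Wilkinson, *Absolutely singular dynamical foliations*, Comm. Math. Phys. 219 (2001).
14. T. Sauer, J. A. Tempkin and J. A. Yorke, *Spurious Lyapunov exponents in attractor reconstruction*, Phys. Rev. Lett. 81 (1998).
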